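\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\z}{{\boldsymbol{z}}}
\newcommand{\Z}{{\boldsymbol{Z}}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Sensitivity of Relative Entropy Regularized Risk Minimization: Order-Optimal Bounds via the Lautum Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The expected absolute sensitivity of empirical risk minimization with relative entropy regularization (ERM-RER) is bounded in terms of the lautum information $\Lambda$ between the model and a dataset of $n$ independent points. Perlaza et al.\ stated the bound $\sqrt{2B^2\Lambda}$, where $B^2$ is the largest variance of the empirical risk over all datasets and all regularization factors. Here, $B^2$ is replaced by the average variance $V$ at the single regularization factor $\lambda$ in use. For losses in $[0,1]$ and $\lambda\geqslant 1/n$, the expected absolute sensitivity lies between $\lambda\Lambda$ and $5(\lambda\Lambda+\sqrt{V\Lambda})$. The general bound covers every $\lambda$ and a class of unbounded losses, and its two coefficients are optimal within factors $4$ and $\pi$. The earlier bound, which has no linear term, is shown to fail as stated. The proof rests on a superadditivity property of the lautum information. This property also gives, for every finite $n$, the best constant with which the lautum information dominates the mutual information.
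\end{abstract}

\section{Introduction}

Adding a relative entropy penalty to empirical risk minimization leads to the ERM-RER problem, whose solution is a Gibbs measure on the models \cite{catoni,zhang}. Perlaza, Bisson, Esnaola, Jean-Marie, and Rini \cite{source} allowed the reference measure to be $\sigma$-finite and studied the \emph{sensitivity}, which is the change in expected empirical risk when the solution is replaced by another measure. The case of main interest is that in which the other measure is the average of the solution over datasets. For this case, \cite[Theorem~4]{source} states that the expected absolute sensitivity $A$ satisfies
\begin{equation}\label{old}
A\leqslant\sqrt{2B^2\Lambda}.
\end{equation}
Here, $\Lambda$ is the lautum information \cite{lautum} between models and datasets, and $B^2$ is the supremum of the variance of the empirical risk over all datasets and all regularization factors. The constant $B$ does not depend on the regularization factor $\lambda$. It need not decrease with the number $n$ of data points, and it is infinite in simple problems with Lebesgue reference measure.

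Subsequent work has concentrated on the expectation $G$ of the signed sensitivity, which is the generalization error. Aminian et al.\ \cite{aminian} proved that $G=\lambda(I+\Lambda)$, where $I$ is the mutual information. The journal version \cite{journal} of \cite{source} extends this identity to $\sigma$-finite references. It also bounds $G$ by a multiple of $\sqrt\Lambda$ through a sub-Gaussian property of the empirical risk \cite[Theorem~18]{journal}. Further exact expressions appear in \cite{gaps}. These identities do not control the absolute value of the sensitivity, nor do they compare $I$ with $\Lambda$. A lower bound on $\Lambda/I$ enters \cite[Theorem~5]{aminian} as a hypothesis, with the value $0$ available in general and the value $1$ for Gaussian channels. Zhu and Bu \cite[Theorem~4]{zhubu} showed that $I/\Lambda\to1$ as $n\to\infty$, for a fixed problem with bounded loss and fixed $\lambda$.

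Three contributions are made below. They are expressed through a parameter $\eps$ that measures the effect of one data point, and which can be taken to be $2/(n\lambda)$ for losses in $[0,1]$. First, the lautum information alone is shown to determine the generalization error up to an explicit factor:
\[
\lambda\Lambda\leqslant G\leqslant a(\eps)\lambda\Lambda,\qquad a(\eps)\leqslant 2+\eps .
\]
The constant $a(\eps)$ is the best possible for every $n$ and $\lambda$. Second, the main result (Theorem~\ref{main}) replaces \eqref{old} by
\[
\lambda\Lambda\leqslant A\leqslant(4+\eps)\lambda\Lambda+\pi\sqrt{c(\eps)V\Lambda},
\]
where $c(\eps)\to2$ as $\eps\to0$, and $V$ is the variance of the empirical risk at the given $\lambda$, averaged over datasets. Both suprema in the definition of $B$ are thus removed. A companion bound gives $A=O(\sqrt{\Lambda/n})$ for bounded losses, outside a small set of regularization factors. Third, for every $\eps$, the two coefficients in the main result are shown to be optimal within factors $4$ and $\pi$. An example also shows that \eqref{old} does not hold in the generality claimed, even with a larger numerical constant.

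Section~\ref{secform} fixes the notation and recalls the known identities. Section~\ref{secinfo} compares the mutual and lautum informations. Section~\ref{secsens} contains the sensitivity bounds, Section~\ref{secopt} contains the matching examples, and Section~\ref{secfinal} discusses the scope of the results.

\section{Problem Formulation}\label{secform}

\subsection{The ERM-RER Problem}

Let $\mathcal M\subseteq\mathbb R^d$ be a Borel set of models, equipped with a nonzero $\sigma$-finite measure $Q$. Let $(\mathcal Z,\mu)$ be a probability space of data points, and let $\ell:\mathcal M\times\mathcal Z\to[0,+\infty)$ be a measurable loss. For a dataset $\z=(z_1,\dots,z_n)$ and a probability measure $P$ on $\mathcal M$, set
\[
\mathsf L_\z(\theta)=\frac1n\sum_{i=1}^n\ell(\theta,z_i),\qquad
\mathsf R_\z(P)=\int\mathsf L_\z\dd P,\qquad
K_\z(t)=\log\int e^{t\mathsf L_\z}\dd Q .
\]
Whenever $t>0$ and $K_\z(-t)$ is finite, let $P_{\z,t}$ be the probability measure with $Q$-density $\exp(-t\mathsf L_\z-K_\z(-t))$.

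Fix $\lambda>0$, write $\beta=1/\lambda$, and assume that $K_\z(-\beta)$ is finite for all $\z$. The minimizer of $\mathsf R_\z(P)+\lambda D(P\|Q)$ over probability measures is then $P_\z\triangleq P_{\z,\beta}$ \cite[Lemma~1]{source}. Its density is denoted by $p_\z$.

The existence of a ground truth model, which is assumed in \cite{source}, is not needed. Every example below can nonetheless be placed in that setting. It suffices to regard $z$ as a pattern with label $0$, to let the model $\theta$ predict $\ell(\theta,z)$ under the absolute error loss, and to add a model of $Q$-measure zero that always predicts $0$.

\subsection{Notation and Assumptions}

Let $\Z\sim\mu^{n}$, and let $\bar P=\E P_\Z$ be the marginal law of the model, with density $\bar p$. It is assumed throughout that the expected training and test risks are finite:
\begin{equation}\label{finite}
\E\,\mathsf R_\Z(P_\Z)<+\infty,\qquad \E\,\mathsf R_\Z(\bar P)<+\infty .
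\end{equation}

\begin{definition}[Sensitivity and information]
The sensitivity at $\z$ is $\mathsf S(\z)=\mathsf R_\z(\bar P)-\mathsf R_\z(P_\z)$. Moreover,
\[
A=\E|\mathsf S(\Z)|,\qquad G=\E\,\mathsf S(\Z),\qquad
I=\E D(P_\Z\|\bar P),\qquad \Lambda=\E D(\bar P\|P_\Z).
\]
\end{definition}
If $\Lambda=0$, all four quantities vanish. This case is excluded from now on.

\begin{definition}[Variances]
Let $v(t)=\E\Var_{P_{\Z,t}}(\mathsf L_\Z)$, and set
\[
V=v(\beta),\qquad V^*=\sup_{h>0}\frac1h\int_\beta^{\beta+h}v(t)\dd t .
\]
\end{definition}
The constant $B^2$ in \eqref{old} is the supremum of $\Var_{P_{\z,t}}(\mathsf L_\z)=K_\z''(-t)$ over all $\z$ in the support of $\mu^n$ and all $t>0$ with $K_\z(-t)$ finite. Hence, $V\leqslant B^2$ and $V^*\leqslant B^2$.

\begin{definition}[$\eps$-stability]
Given $\eps>0$, the problem is $\eps$-stable if, for all models $\theta,\theta'$ and all data points $z,z'$,
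\[
|\ell(\theta,z)-\ell(\theta,z')-\ell(\theta',z)+\ell(\theta',z')|\leqslant\eps n\lambda .
\]
\end{definition}
A loss with values in $[0,1]$ satisfies this condition with $\eps=2/(n\lambda)$. So does any loss, bounded or not, that is $1$-Lipschitz in $z$ on a set of diameter one.

Suppose that the problem is $\eps$-stable and that $\z$ and $\z'$ differ in one point. Then $\log(p_{\z'}/p_\z)$ takes its values in a closed interval of length $\eps$. This is the bounded range property of \cite{durfee}. The interval contains $0$ because both densities integrate to one, and therefore
\begin{equation}\label{ratio}
p_\z\leqslant e^{\eps}p_{\z'} .
\end{equation}

The constants in the results are
\begin{equation}\label{constants}
a(\eps)=\frac{\eps(e^\eps-1)}{e^\eps-1-\eps},\qquad
c(\eps)=\frac{\sinh^2(\eps/4)}{\log\cosh(\eps/4)} .
\end{equation}
With $a(0)=2$, the function $a$ is positive and continuous on $\mathbb R$. It is increasing, because $1/a(u)=1/u-1/(e^u-1)$ has derivative $(2\sinh(u/2))^{-2}-u^{-2}<0$. Together with $e^\eps\geqslant1+\eps+\eps^2/2$, this gives
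\begin{equation}\label{abounds}
\max\{2,\eps\}\leqslant a(\eps)\leqslant2+\eps .
\end{equation}

\subsection{Exact Identities}

Let $H(\z)=\int\log p_\z\dd P_\z=D(P_\z\|Q)$. The next lemma rearranges identities from \cite{aminian,journal}. A proof is included to settle integrability.

\begin{lemma}\label{identities}
Let $\Z$ have any law, not necessarily a product, for which \eqref{finite} holds. Then $I$ and $\Lambda$ are finite, $H(\Z)$ is integrable, and almost surely
\begin{equation}\label{decomp}
\mathsf S(\Z)=\lambda\big(D(\bar P\|P_\Z)+I+H(\Z)-\E H(\Z)\big).
\end{equation}
In particular, $G=\lambda(I+\Lambda)$.
\end{lemma}
\begin{IEEEproof}
Let $\Z'$ be an independent copy of $\Z$. The normalizing constants cancel in $D(P_\Z\|P_{\Z'})+D(P_{\Z'}\|P_\Z)$, and this sum has expectation $2\beta G<+\infty$. By convexity of the relative entropy, $I$ and $\Lambda$ are finite.

It follows that $\log(p_\z/\bar p)=-\beta\mathsf L_\z-K_\z(-\beta)-\log\bar p$ is integrable under the product of $\bar P$ and the law of $\Z$. By \eqref{finite} and Fubini's theorem, $K_\Z(-\beta)$ and $\log\bar p$ are separately integrable. With $\bar H=\int\log\bar p\dd\bar P$,
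\[
H(\Z)=-\beta\mathsf R_\Z(P_\Z)-K_\Z(-\beta),\qquad
D(\bar P\|P_\Z)=\bar H+\beta\mathsf R_\Z(\bar P)+K_\Z(-\beta).
\]
Adding these equalities and using $I=\E H(\Z)-\bar H$ gives \eqref{decomp}.
\end{IEEEproof}

\section{Mutual and Lautum Information}\label{secinfo}

Let $\E_i$ denote integration of the $i$th data point with respect to $\mu$, the other points being fixed. Let $\bar P^i_\z=\E_iP_\z$, with density $\bar p^{\,i}_\z$, and set
\[
I_i=\E D(P_\Z\|\bar P^i_\Z),\qquad \Lambda_i=\E D(\bar P^i_\Z\|P_\Z).
\]
The sum $\sum_iI_i$ is the erasure mutual information, which is known to dominate $I$ \cite{raginsky}. The next lemma shows that, for the ERM-RER solution, the lautum information satisfies the opposite inequality. The identity \eqref{single} is a variant of the replace-one formula in \cite[Theorem~4]{aminian}.

\begin{lemma}[Superadditivity]\label{super}
For each $i$,
\begin{equation}\label{single}
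\lambda(I_i+\Lambda_i)=\frac1n\,\E\int\ell(\theta,Z_i)\dd(\bar P^i_\Z-P_\Z)(\theta).
\end{equation}
Moreover,
\begin{equation}\label{supereq}
\sum_{i=1}^n(I_i+\Lambda_i)=I+\Lambda\qquad\text{and}\qquad\sum_{i=1}^n\Lambda_i\leqslant\Lambda .
\end{equation}
\end{lemma}
\begin{IEEEproof}
By independence,
\[
\E\int\ell(\theta,Z_j)\dd\bar P^i_\Z=
\begin{cases}
\E\int\ell(\theta,Z_j)\dd P_\Z&\text{if }j\neq i,\\
\E\int\ell(\theta,Z_i)\dd\bar P&\text{if }j=i.
\end{cases}
\]
These quantities are finite. Hence, Lemma~\ref{identities} applies, almost surely, to the conditional law of $\Z$ given $(Z_j)_{j\ne i}$. After averaging, it gives
\[
\lambda(I_i+\Lambda_i)=\E\big[\mathsf R_\Z(\bar P^i_\Z)-\mathsf R_\Z(P_\Z)\big].
\]
The terms with $j\neq i$ cancel, which proves \eqref{single}. The right-hand sides of \eqref{single} add up to $G$, which proves the equality in \eqref{supereq}.

For $f\geqslant0$, let $\Ent f=\E[f\log f]-\E f\log\E f$, and define $\Ent_i$ in the same way from $\E_i$. Under a product measure, $\Ent f\leqslant\sum_i\E\Ent_if$ \cite[Chapter~4]{blm}. Applying this to $f(\z)=p_\z(\theta)$ and integrating over $\theta$ with respect to $Q$ gives $I\leqslant\sum_iI_i$. Combined with the equality in \eqref{supereq}, this yields $\sum_i\Lambda_i\leqslant\Lambda$.
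\end{IEEEproof}

The ratio $p_\z/\bar p$ can be exponentially large in $n$. Lemma~\ref{super} reduces the comparison of $I$ and $\Lambda$ to ratios bounded by $e^\eps$, to which the pointwise method of Sason and Verd\'u \cite{sason} applies.

\begin{theorem}\label{compare}
If the problem is $\eps$-stable, then
\begin{equation}\label{compareeq}
I\leqslant(a(\eps)-1)\Lambda\qquad\text{and}\qquad\lambda\Lambda\leqslant G\leqslant a(\eps)\lambda\Lambda .
\end{equation}
For every $n$, $\lambda$, and $\eps$, the constant $a(\eps)$ cannot be decreased.
\end{theorem}
\begin{IEEEproof}
Let $u=\log(p_\Z/\bar p^{\,i}_\Z)$. Averaging \eqref{ratio} over the $i$th point of $\z'$ shows that $u\leqslant\eps$. Since $a$ is increasing,
\[
I_i+\Lambda_i=\E\int u(e^u-1)\dd\bar P^i_\Z
\leqslant a(\eps)\,\E\int(e^u-1-u)\dd\bar P^i_\Z=a(\eps)\Lambda_i .
\]
Summing over $i$ and using \eqref{supereq} gives $I+\Lambda\leqslant a(\eps)\Lambda$. Then \eqref{compareeq} follows from Lemma~\ref{identities}.

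For sharpness, let $\mathcal M=\mathcal Z=\{0,1\}$ and $\mu(1)=q$. Given $w>0$, let
\[
\ell(0,z)=0,\qquad \ell(1,z)=\eps n\lambda(1-z),\qquad Q(0)=1,\qquad Q(1)=we^{\eps n}.
\]
This problem is $\eps$-stable. If the dataset contains $k$ ones, the solution $P_{[k]}$ gives odds $we^{\eps k}$ to model $1$. As $q\to0$, it holds that $\bar P=P_{[0]}+O(q)$, and thus
\[
I=nqD(P_{[1]}\|P_{[0]})+O(q^2),\qquad\Lambda=nqD(P_{[0]}\|P_{[1]})+O(q^2).
\]
As $w\to0$, the sum of these two divergences is $w\eps(e^\eps-1)+O(w^2)$, while the second one is $w(e^\eps-1-\eps)+O(w^2)$. Letting $q\to0$ and then $w\to0$ gives $(I+\Lambda)/\Lambda\to a(\eps)$.
\end{IEEEproof}

Theorem~\ref{compare} identifies $1/(a(\eps)-1)$ as the best lower bound on the ratio $\Lambda/I$ of \cite[Theorem~5]{aminian} over all $\eps$-stable problems. For losses in $[0,1]$, it gives $I\leqslant(1+2/(n\lambda))\Lambda$. One direction of the equivalence in \cite{zhubu} therefore holds uniformly over all such problems as soon as $n\lambda\to\infty$. The other direction fails in this range; see Section~\ref{secexceptional}.

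The next consequence of Lemma~\ref{super} does not require stability.

\begin{corollary}\label{subg}
Suppose that $\ell(\theta,z_i)$ is $\sigma$-sub-Gaussian under $\theta\sim P_\z$, for all $\z$ and $i$. Then $G\leqslant\sqrt{2\sigma^2\Lambda/n}$. In particular, $G\leqslant\sqrt{\Lambda/(2n)}$ for losses in $[0,1]$.
\end{corollary}
\begin{IEEEproof}
If $f$ is $\sigma$-sub-Gaussian under $P$, then $\int f\dd(P'-P)\leqslant\sqrt{2\sigma^2D(P'\|P)}$ \cite[Lemma~4.18]{blm}. By Lemma~\ref{super} and Jensen's inequality,
\[
G\leqslant\frac1n\sum_i\sqrt{2\sigma^2\Lambda_i}\leqslant\sqrt{2\sigma^2\Lambda/n}.
\]
For losses in $[0,1]$, Hoeffding's lemma allows $\sigma=1/2$.
\end{IEEEproof}

Under the same hypothesis, applying the sub-Gaussian argument directly to $\mathsf L_\z$, as in \cite{journal}, gives $\sqrt{2\sigma^2\Lambda}$. Corollary~\ref{subg} gains a factor $\sqrt n$ and has the same form as the mutual information bound of \cite{xuraginsky}.

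\section{Sensitivity}\label{secsens}

\subsection{A Bound at a Single Regularization Factor}

The main result reads as follows.

\begin{theorem}\label{main}
If the problem is $\eps$-stable, then
\begin{equation}\label{maineq}
\lambda\Lambda\leqslant A\leqslant\big(a(\eps)+2\big)\lambda\Lambda+\pi\sqrt{c(\eps)V\Lambda},
\end{equation}
where $a$ and $c$ are defined in \eqref{constants}, and $a(\eps)+2\leqslant4+\eps$.
\end{theorem}

In view of \eqref{decomp} and Theorem~\ref{compare}, what remains is to control the fluctuations of $H(\Z)$. This takes two lemmas. The first bounds the increments of $H$ in terms of
\[
s(\z)=\sqrt{\Var_{P_\z}(\mathsf L_\z)}\qquad\text{and}\qquad
\delta(\z,\z')=-\log\int\sqrt{p_\z p_{\z'}}\dd Q,
\]
the latter being the Bhattacharyya distance. Part (ii) is an entropy analogue of Nishiyama's inequality for means \cite{nishiyama}. A related one-sided bound appears in \cite[Corollary~7]{xu}.

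\begin{lemma}\label{increments}
Let $\z,\z'$ be datasets, and write $\delta=\delta(\z,\z')$.
\begin{enumerate}
\item[(i)] For every probability measure $U$, $\;2\delta\leqslant D(U\|P_\z)+D(U\|P_{\z'})$.
\item[(ii)] If $s(\z)$ and $s(\z')$ are finite, then
\[
|H(\z)-H(\z')|\leqslant2\delta+\beta\big(s(\z)+s(\z')\big)\sqrt{e^{2\delta}-1}.
\]
\item[(iii)] If the problem is $\eps$-stable and $\z,\z'$ differ in at most one point, then $e^{2\delta}-1\leqslant c(\eps)\delta$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $W$ be the probability measure with density $e^{\delta}\sqrt{p_\z p_{\z'}}$. The right-hand side of (i), when finite, equals $2\delta+2D(U\|W)$. This proves (i).

Under $P_\z$, the density $\mathrm dW/\mathrm dP_\z$ has mean one and variance $e^{2\delta}-1$, and $\log p_\z$ has variance $\beta^2s(\z)^2$. By the Cauchy--Schwarz inequality,
\[
\Big|\int\log p_\z\dd W-H(\z)\Big|\leqslant\beta s(\z)\sqrt{e^{2\delta}-1}.
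\]
The same holds for $\z'$. Let $m=\int\log(p_{\z'}/p_\z)\dd W$. Both $D(W\|P_\z)=\delta+m/2$ and $D(W\|P_{\z'})=\delta-m/2$ are nonnegative, so $|m|\leqslant2\delta$. The triangle inequality gives (ii).

Under the hypotheses of (iii), $\rho=\sqrt{p_{\z'}/p_\z}$ takes values in $[x,y]$ for some $x>0$ and $y=xe^{\eps/2}$. Integrating $(\rho-x)(y-\rho)\geqslant0$ with respect to $P_\z$ gives
\[
(x+y)e^{-\delta}\geqslant1+xy\geqslant2\sqrt{xy}.
\]
Hence, $\delta\leqslant\log\cosh(\eps/4)$. The function $\delta\mapsto(e^{2\delta}-1)/\delta$ is increasing and equals $c(\eps)$ at this endpoint.
\end{IEEEproof}

Let $\Z^{(i)}$ be $\Z$ with its $i$th point replaced by an independent copy, and write $\Delta_iF=F(\Z)-F(\Z^{(i)})$. The second lemma is a form of the $L^1$ Poincar\'e inequality. Its proof follows the semigroup duality method of Ledoux; see \cite[Lemma~4.1]{kkrt} and \cite[Theorem~2.2 and Example~2.7]{fugao} for close versions. Working in $L^1$ is what allows the variance to be averaged over datasets rather than maximized.

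\begin{lemma}\label{poincare}
Let $F(\Z)$ be integrable, and let $f(\Z)\geqslant0$ be square integrable. Suppose that, for each $i$, almost surely
\[
|\Delta_iF|\leqslant u_i+\big(f(\Z)+f(\Z^{(i)})\big)w_i,
\]
where $u_i$ and $w_i$ are nonnegative symmetric functions of $(\Z,\Z^{(i)})$. Then
\[
\E|F-\E F|\leqslant\sum_i\E u_i+\pi\Big(\E f^2\sum_i\E w_i^2\Big)^{1/2}.
\]
\end{lemma}
\begin{IEEEproof}
Let $g=\operatorname{sign}(F-\E F)$. For $r\in[0,1]$, let
\[
g_r=\prod_{i=1}^n\big(\E_i+r(\mathrm{Id}-\E_i)\big)g .
\]
This is a polynomial in $r$ with bounded coefficients. It satisfies $g_0=\E g$, $g_1=g$, and $r\,\partial_rg_r=\sum_i(\mathrm{Id}-\E_i)g_r$. Since $(\Z,\Z^{(i)})$ is exchangeable,
\begin{equation}\label{covariance}
\E|F-\E F|=\E[F(g_1-g_0)]=\int_0^1\frac1{2r}\sum_i\E[\Delta_iF\,\Delta_ig_r]\dd r .
\end{equation}

Fix $\z$ and $r\in(0,1)$. Then $g_r(\z)=\E g(Y)$, where the $Y_i$ are independent, and $Y_i$ equals $z_i$ with probability $r$ and is drawn from $\mu$ otherwise. Let $\phi_i(x)$ be the expectation of $g(Y)$ with the $i$th coordinate set to $x$. If $\z^{i,x}$ denotes $\z$ with $z_i$ replaced by $x$, then
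\[
g_r(\z)-g_r(\z^{i,x})=r\big(\phi_i(z_i)-\phi_i(x)\big).
\]
In particular, $|\Delta_ig_r|\leqslant2r$.

The variables $\phi_i(Y_i)-\E g(Y)$ are the projections of $g(Y)$ onto mutually orthogonal subspaces, so $\sum_i\Var\phi_i(Y_i)\leqslant1$. A variance is half the mean squared difference of two independent copies. Keeping only the event that exactly one copy of $Y_i$ is drawn from $\mu$ gives
\[
\Var\phi_i(Y_i)\geqslant r(1-r)\int\big(\phi_i(z_i)-\phi_i(x)\big)^2\dd\mu(x).
\]
Consequently,
\begin{equation}\label{reverse}
\sum_i\E\big[(\Delta_ig_r)^2\,\big|\,\Z\big]\leqslant\frac r{1-r}.
\end{equation}

By the hypothesis and exchangeability, the integrand in \eqref{covariance} is at most
\[
\sum_i\E u_i+\frac1r\sum_i\E\big[w_i\,f(\Z)|\Delta_ig_r|\big]
\leqslant\sum_i\E u_i+\frac{\big(\E f^2\sum_i\E w_i^2\big)^{1/2}}{\sqrt{r(1-r)}} .
\]
The last step uses the Cauchy--Schwarz inequality and \eqref{reverse}. Finally, $\int_0^1(r(1-r))^{-1/2}\dd r=\pi$.
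\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{main}]
The lower bound follows from $A\geqslant G\geqslant\lambda\Lambda$. For the upper bound, assume $V<+\infty$. By \eqref{decomp},
\[
A\leqslant G+\lambda\,\E|H(\Z)-\E H(\Z)| .
\]
Let $\delta_i=\delta(\Z,\Z^{(i)})$. Lemma~\ref{increments}(i), with $U=\bar P^i_\Z=\bar P^i_{\Z^{(i)}}$, gives $\E\delta_i\leqslant\Lambda_i$. Hence, $\sum_i\E\delta_i\leqslant\Lambda$ by Lemma~\ref{super}.

By Lemma~\ref{increments}(ii), Lemma~\ref{poincare} applies with $F=H$, $f=\beta s$, $u_i=2\delta_i$, and $w_i^2=e^{2\delta_i}-1$. Since $\E s(\Z)^2=V$,
\begin{equation}\label{general}
A\leqslant G+2\lambda\Lambda+\pi\Big(V\sum_i\E\big[e^{2\delta_i}-1\big]\Big)^{1/2}.
\end{equation}
By Lemma~\ref{increments}(iii), the sum is at most $c(\eps)\Lambda$. By Theorem~\ref{compare}, $G\leqslant a(\eps)\lambda\Lambda$.
\end{IEEEproof}

Stability was used only after \eqref{general}, so that inequality holds for arbitrary losses. Since $a(2)<3$ and $\pi\sqrt{c(2)}<5$, the choice $\eps=2$ in Theorem~\ref{main} gives the following.

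\begin{corollary}
If the loss takes values in $[0,1]$ and $\lambda\geqslant1/n$, then $\lambda\Lambda\leqslant A\leqslant5\big(\lambda\Lambda+\sqrt{V\Lambda}\big)$.
\end{corollary}

\subsection{Bounds Using Smaller Regularization Factors}

For large $\eps$, the constant $c(\eps)$ grows like $e^{\eps/2}/\eps$. Section~\ref{secopt} shows that this growth is unavoidable in a bound of the form \eqref{maineq}. It disappears if $V$ is replaced by $V^*$. The argument is the change of measure underlying \cite{source,journal}, applied only to the negative part of the sensitivity.

\begin{theorem}\label{window}
Without any stability assumption,
\begin{equation}\label{windoweq}
G\leqslant A\leqslant G+\sqrt{8V^*\Lambda}.
\end{equation}
If the problem is $\eps$-stable, then $A\leqslant a(\eps)\lambda\Lambda+\sqrt{8V^*\Lambda}$.
\end{theorem}
\begin{IEEEproof}
For $h>0$ and almost every $\z$, let
\[
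\psi_\z(h)=\log\int e^{-h(\mathsf L_\z-\mathsf R_\z(P_\z))}\dd P_\z
=\int_0^h\!\!\int_\beta^{\beta+u}\Var_{P_{\z,t}}(\mathsf L_\z)\dd t\dd u .
\]
The Donsker--Varadhan inequality gives $-h\mathsf S(\z)\leqslant D(\bar P\|P_\z)+\psi_\z(h)$. The right-hand side is nonnegative, so it also bounds $h\mathsf S^-(\z)$, where $\mathsf S^-=\max\{-\mathsf S,0\}$. Since $\E\psi_\Z(h)\leqslant V^*h^2/2$,
\[
\E\,\mathsf S^-(\Z)\leqslant\inf_{h>0}\Big(\frac\Lambda h+\frac{V^*h}2\Big)=\sqrt{2V^*\Lambda}.
\]
The identity $A=G+2\,\E\,\mathsf S^-(\Z)$ proves \eqref{windoweq}. The last claim follows from Theorem~\ref{compare}.
\end{IEEEproof}

In any problem for which \eqref{old} holds, the upper bound in \eqref{windoweq} is at most three times that in \eqref{old}. The next two corollaries show how much smaller it can be. The first discards a small set of temperatures, a standard device in spin glass theory \cite{panchenko}.

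\begin{corollary}\label{most}
Let the loss take values in $[0,1]$, and fix $n$, $\mu$, a finite $Q$, and $\eta\in(0,1]$. For all $x>0$ outside a set of Lebesgue measure at most $\eta$, the problem with $\lambda=1/(nx)$ satisfies
\[
A\leqslant4\sqrt{\frac{\Lambda}{\eta n}} .
\]
\end{corollary}
\begin{IEEEproof}
The function $t\mapsto\mathsf R_\z(P_{\z,t})$ takes values in $[0,1]$ and has derivative $-\Var_{P_{\z,t}}(\mathsf L_\z)$. Thus, $\int_0^\infty v\leqslant1$. The one-sided maximal inequality \cite{riesz} states that $\{\beta>0:V^*>y\}$ has measure at most $y^{-1}\int_0^\infty v$. Therefore, $V^*\leqslant1/(\eta n)$ for all $x=\beta/n$ outside a set of measure at most $\eta$. For such $x$, Corollary~\ref{subg} and \eqref{windoweq} give $A\leqslant\sqrt{\Lambda/(2n)}+\sqrt{8\Lambda/(\eta n)}$, which implies the claim.
\end{IEEEproof}

For comparison, let $Q$ be a probability measure in this setting. Letting $t\to0$ shows that $B^2\geqslant\E\Var_Q(\mathsf L_\Z)\geqslant\Var_Q(\E\mathsf L_\Z)$. The last quantity does not depend on $n$. Hence, Corollary~\ref{most} improves on \eqref{old} by a factor of order $\sqrt n$, unless the population risk is $Q$-almost surely constant.

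\begin{corollary}\label{convex}
Let $Q$ be the Lebesgue measure on a convex set $\mathcal M\subseteq\mathbb R^d$, and let $\ell$ be convex in $\theta$. If the problem is $\eps$-stable, then
\[
\lambda\Lambda\leqslant A\leqslant\lambda\big((2+\eps)\Lambda+\sqrt{8d\Lambda}\big).
\]
\end{corollary}
\begin{IEEEproof}
If $X$ has a log-concave density $p$ on $\mathbb R^d$, then $\Var\log p(X)\leqslant d$ \cite{fmw}. Applied to $P_{\z,t}$, this gives $v(t)\leqslant d/t^2$, and so $V^*\leqslant d\lambda^2$. The claim follows from Theorem~\ref{window} and \eqref{abounds}.
\end{IEEEproof}

For instance, let $\mathcal M=\mathbb R$, $\mathcal Z=[0,1]$, and $\ell(\theta,z)=|\theta-z|$. The variance of $\mathsf L_\z$ under $P_{\z,t}$ grows like $t^{-2}$ as $t\to0$, so $B=+\infty$. With $\lambda=1/n$, Corollary~\ref{convex} gives $\Lambda/n\leqslant A\leqslant(4\Lambda+\sqrt{8\Lambda})/n$.

\section{Optimality}\label{secopt}

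\subsection{The Two Coefficients}

Neither coefficient in \eqref{maineq} can be improved by more than an absolute factor, however large the other is allowed to be.

\begin{theorem}\label{optimal}
Fix $\eps>0$. Suppose that $C_1,C_2\in[0,+\infty)$ are such that
\[
A\leqslant C_1\lambda\Lambda+C_2\sqrt{V\Lambda}
\]
for all $n$ and all $\eps$-stable problems with finite $\mathcal M$ and $\mathcal Z$. Then
\[
C_1\geqslant a(\eps/2)\geqslant\frac{4+\eps}4\qquad\text{and}\qquad C_2\geqslant\sqrt{c(\eps)} .
\]
\end{theorem}
\begin{IEEEproof}
\emph{The coefficient $C_2$.} Let $n=1$, $\lambda=1/\eps$, and $\mathcal M=\mathcal Z=\{0,1\}$, with $\mu$ uniform. Given $m>0$, let
\[
\ell(0,z)=0,\qquad\ell(1,z)=m+z,\qquad Q(0)=1,\qquad Q(1)=e^{\eps(m+1/2)} .
\]
This problem is $\eps$-stable. The two solutions give probabilities $(1\pm\tanh(\eps/4))/2$ to model $1$, so $\bar P$ is uniform. Hence,
\[
A=\frac{m+1/2}2\tanh\frac\eps4,\qquad
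V\leqslant\frac{(m+1)^2}{4\cosh^2(\eps/4)},\qquad
\Lambda=\log\cosh\frac\eps4 .
\]
Dividing the assumed inequality by $m$ and letting $m\to\infty$ gives $C_2\geqslant\sqrt{c(\eps)}$.

\emph{The coefficient $C_1$.} The example is a binomial version of the random energy model \cite{derrida}, in its low-temperature phase. Fix $\alpha\in(0,1)$ and $0<t_0<t_1<\eps/2$, and set
\[
q=\frac{\alpha e^{t_0}}{1-\alpha+\alpha e^{t_0}},\qquad
\kappa=t_0q-\log(1-\alpha+\alpha e^{t_0}),\qquad N=\lceil e^{n\kappa}\rceil .
\]
Note that $\kappa>0$ is the relative entropy of Bernoulli$(q)$ with respect to Bernoulli$(\alpha)$. Let $Q$ be the counting measure on $\mathcal M=\{1,\dots,N\}$. A data point is a vector $z\in\{0,1\}^N$ with independent Bernoulli$(\alpha)$ entries, and $\ell(j,z)=1-z(j)$.

For $\lambda=1/(nt)$ with $t\leqslant\eps/2$, this problem is $\eps$-stable. Its solution satisfies $P_\Z(j)\propto e^{tX_j}$, where the $X_j=\sum_iZ_i(j)$ are independent binomial variables. By symmetry, $\bar P$ is uniform. In terms of the convex function $\varphi_n(t)=\frac1n\E\log\sum_je^{tX_j}$,
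\begin{equation}\label{rem}
G=\varphi_n'(t)-\alpha,\qquad nV=\varphi_n''(t),\qquad
\frac In=\frac{\log N}n+t\varphi_n'(t)-\varphi_n(t).
\end{equation}

For $t\geqslant t_0$, monotonicity of $\ell^p$ norms and Jensen's inequality give
\[
\varphi_n(t)\leqslant\frac t{t_0}\varphi_n(t_0)
\leqslant\frac t{t_0}\Big(\frac{\log N}n+\log(1-\alpha+\alpha e^{t_0})\Big)\longrightarrow tq .
\]
Conversely, for $q'\in(\alpha,q)$, Cram\'er's theorem gives $N\Pr(X_1\geqslant nq')\to\infty$. By independence, $\max_jX_j\geqslant nq'$ with probability tending to one. Since $\varphi_n(t)\geqslant\frac tn\E\max_jX_j$, it follows that $\varphi_n(t)\to tq$ for all $t\geqslant t_0$. By convexity, $\varphi_n(t)\to tq$ and $\varphi_n'(t)\to q$ uniformly on $[t_1,\eps/2]$.

The mean value theorem now provides $\tau_n\in[t_1,\eps/2]$ with $\varphi_n''(\tau_n)\to0$. Choose $\lambda=1/(n\tau_n)$. By \eqref{rem}, $G\to q-\alpha$ and $I/n\to\kappa$. Since $\lambda\Lambda=G-\lambda I$,
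\[
\limsup_{n\to\infty}\lambda\Lambda\leqslant q-\alpha-\frac{2\kappa}\eps,\qquad
V\Lambda=\tau_n\varphi_n''(\tau_n)\,\lambda\Lambda\longrightarrow0 .
\]
As $A\geqslant G$, the assumed inequality implies $q-\alpha\leqslant C_1(q-\alpha-2\kappa/\eps)$. By continuity, this remains true at $t_0=\eps/2$, where it reads
\[
t_0(q-\alpha)\leqslant C_1\big(\log(1-\alpha+\alpha e^{t_0})-\alpha t_0\big).
\]
Dividing by $\alpha$ and letting $\alpha\to0$ gives $C_1\geqslant a(\eps/2)$. Finally, \eqref{abounds} gives $a(\eps/2)\geqslant\max\{2,\eps/2\}\geqslant(4+\eps)/4$.
\end{IEEEproof}

\subsection{Failure of the Bound Without a Linear Term}

\begin{proposition}\label{counter}
There is no constant $C$ such that $A\leqslant C\sqrt{B^2\Lambda}$ for all ERM-RER problems.
\end{proposition}
\begin{IEEEproof}
Let $n=1$, $\mathcal M=\{0,1\}$, and $\mathcal Z=\{1,2\}$, with $\mu$ uniform. For $\tau\in(0,1/2]$, let $Q(0)=1$, $Q(1)=\tau^2$, $\beta=\tau^{-1}\log\tau^{-2}$, and
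\[
\ell(0,1)=\tau,\qquad\ell(1,1)=0,\qquad\ell(0,2)=0,\qquad\ell(1,2)=1 .
\]
On dataset $1$, the empirical risk has range $\tau$. On dataset $2$, model $1$ has probability at most $\tau^2$ for every regularization factor. Hence, $B^2\leqslant\tau^2$.

The solution $P_1$ is uniform. It follows that $\mathsf S(1)\geqslant0$ and $\mathsf S(2)=\frac14-\frac12P_2(1)\geqslant\frac18$, so $A=G\geqslant1/16$. Both solutions give each model a probability of at least $\tau^2e^{-\beta}/2$, so $\Lambda\leqslant\beta+\log(2/\tau^2)$. Therefore, $B^2\Lambda\to0$ as $\tau\to0$.
\end{IEEEproof}

The reason is that $B$ controls $K_\z''$ only on the negative half-line, whereas the upper tail of the empirical risk also involves positive arguments. Proposition~\ref{counter} concerns the constant as defined in \cite{source}. It does not affect bounds that assume both tails to be sub-Gaussian.

\subsection{Exceptional Regularization Factors}\label{secexceptional}

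The exceptional set in Corollary~\ref{most} cannot be removed. Let $\mathcal M=\mathcal Z=\{0,1\}$ with $\mu$ uniform, and let $\ell(\theta,z)=\theta z$, $\lambda=1/(nx)$, $Q(0)=1$, and $Q(1)=e^{xn/2}$. If $X$ is the number of ones in the dataset, model $1$ has odds $e^{x(n/2-X)}$, and $\bar P$ is uniform. Thus,
\[
A=\E\Big[\frac X{2n}\tanh\frac{x|X-n/2|}2\Big],\qquad
\Lambda=\E\log\cosh\frac{x(X-n/2)}2\leqslant\frac{x\sqrt n}4 .
\]
For fixed $x$, it follows that $A\to1/4$ while $\Lambda/n\to0$.

The same example with $x=n^{-1/4}$ has $n\lambda\to\infty$, $I\leqslant\log2$, and $\Lambda\to\infty$. Hence, Theorem~\ref{compare} has no converse of the form $\Lambda\leqslant CI$.

\section{Final Remarks}\label{secfinal}

For $\eps$-stable problems with bounded $\eps$, the generalization error is of order $\lambda\Lambda$, and the expected absolute sensitivity exceeds a multiple of it by at most a multiple of $\sqrt{V\Lambda}$. The gain over \eqref{old} lies in the quantities that enter the bound. The numerical constants are larger, so no improvement is claimed when $V$ is comparable to $B^2$.

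Independence of the data points is used in Lemmas~\ref{super} and~\ref{poincare}, whereas \eqref{windoweq} holds for any law of the dataset that satisfies \eqref{finite}. The constant in Theorem~\ref{compare} is exact for each $n$. The optimality in Theorem~\ref{optimal} refers to bounds that are uniform in $n$, and closing the remaining factors $4$ and $\pi$ is left open.

\end{document}
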